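# A Direct Proof that Parameter Tuning Range is NP^PP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwisthout and van der Gaag showed that it is $\mathsf{NP^{PP}}$-complete to decide whether tuning a given set of parameters of a probabilistic network can move an output probability by a given amount. Their proof relies on the completeness of E-MAJSAT and of probabilistic inference. We give a short proof that uses no complete problem at all. Hardness comes from one identity: two tosses of a coin with heads probability $\frac12+d$ differ with probability $\frac12-2d^2$. The proof keeps all restrictions of the original hardness result, and establishes membership with no bound on the precision of the tuned values. Of their eight other tuning problems, we obtain completeness for two without a precision bound and for six with one. For one of the six, we show that allowing arbitrary real values makes it hard for the existential theory of the reals.

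## 1 Introduction

How strongly the output of a probabilistic network depends on its parameters, and how these can be adjusted to obtain a desired output, are well-studied questions [3, 5]. Their complexity was addressed by Kwisthout and van der Gaag [8], whose main theorem states that PARAMETER TUNING RANGE is $\mathsf{NP^{PP}}$-complete. Hardness holds even for binary networks of indegree at most two, without evidence, in which only prior probabilities are tuned.

The known hardness proof has three stages. Torán's theorem [17] replaces an oracle machine by an existential quantifier followed by a majority quantifier. The resulting computation is encoded in a Boolean formula in a way that preserves the majority condition, which shows that E-MAJSAT is complete [9, 18]. Finally, the formula is translated into a network with an added switch variable. The last stage is carried out in [8], and the outcome of the first two is cited. The related proofs for MAP [16] and for credal networks [7, 10] also start from E-MAJSAT.

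We replace all three stages by one construction, about as long as the last stage alone. The tuned parameters spell out a run of the oracle machine, including the oracle's answers. The network picks one answer at random and tosses, twice, a coin that is fair exactly if this answer is right. The only results we use are two textbook facts, stated in Section 3. Our membership proof also supplies a step that is left open in [8], where given parameter values are verified but are not shown to have short descriptions.

The individual ideas have precedents. Guessing exact counts and checking them afterwards underlies Torán's theorem and its later proofs [12, 13]. Closest to our argument is that of Monniaux [13], who merges the guessed equations into one by formula gadgets, and then converts this equation into an inequality. Using a quadratic function for such a conversion is standard in counting complexity, and comparing two tosses recalls von Neumann [14]. Here a single random experiment does both the merging and the conversion. Representing gates by nodes goes back to Cooper [4] and to Park and Darwiche [16]. The reduction to extreme parameter values is familiar from credal networks [6, 10].

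Sections 2 and 3 give the background on tuning and on complexity, and Section 4 defines the problems. Section 5 contains the entire proof of the main theorem, followed by its consequences for the other problems. Section 6 explains why some of these consequences carry a precision bound, and Section 7 concludes.

## 2 Sensitivity analysis and tuning

A probabilistic network $\mathbf B=(\mathbf G,\Gamma)$ consists of a directed acyclic graph on finite-valued variables, and of explicit tables $\Gamma$ of rational conditional probabilities. A *row* is the distribution of one variable given one configuration of its parents. The probability $\Pr(\omega)$ of a joint assignment $\omega$ is a product of one entry from each table.

Let $\mathbf X\subseteq\Gamma$ be the entries to be tuned. A *setting* $\mathbf x$ gives them new values such that every row remains a distribution. As in [8], the untuned entries of a row share the remaining mass in their original proportions (equally, say, if all were 0). We write $\Pr_{\mathbf x}$ for the resulting joint distribution. Any condition on $\Pr_{\mathbf x}(\cdot\mid\mathbf e)$ includes the requirement that $\Pr_{\mathbf x}(\mathbf e)>0$.

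The *corners* of a row are obtained by setting one tuned entry to 1 or, if the row has an untuned entry, by setting all tuned entries to 0. The rows that tuning can produce are exactly the convex combinations of these corners. A *corner setting* puts every row at a corner. Its entries are rational numbers of polynomial length.

## 3 Complexity theory

A function $h$ is in $\#\mathsf P$ if $h(u)$ is the number of integers $r\ge0$ satisfying a polynomial-time predicate $R(u,r)$, where the length of every such $r$ is polynomially bounded in $|u|$. The class $\mathsf{PP}$ consists of the languages decided by the majority of the paths of a nondeterministic polynomial-time machine. We use two facts [2, Chapters 6 and 17].

**(A)** $\mathsf{NP^{PP}}=\mathsf{NP}^{\#\mathsf P}$. A count answers a majority question, and majority questions determine a count by binary search.

**(B)** For a polynomial-time algorithm and a given input length, one can construct, in time polynomial in that length, an equivalent Boolean circuit with gates of fan-in at most two.

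All reductions are polynomial-time many-one reductions.

## 4 Problem definitions

The following problems are from [8].

PARAMETER TUNING RANGE
**Instance:** A network $\mathbf B$, a set $\mathbf X$ of its parameters, a value $c$ of an output variable $C$, evidence $\mathbf e$, and a rational $q\in[0,1]$.
**Question:** Do settings $\mathbf x,\mathbf x'$ exist with $\Pr_{\mathbf x}(c\mid\mathbf e)-\Pr_{\mathbf x'}(c\mid\mathbf e)\ge q$?

The other eight problems are not needed for the main theorem. PARAMETER TUNING asks for one setting with $\Pr_{\mathbf x}(c\mid\mathbf e)\ge q$. MODE TUNING asks for two settings under which $C$ has different most likely values given $\mathbf e$; we break ties by a fixed order. The range problem and the mode problem each have three *variants*.

- The EVIDENCE variant compares two given observations $\mathbf e_1,\mathbf e_2$ under a single setting. For the range problem, the condition is $\Pr_{\mathbf x}(c\mid\mathbf e_1)-\Pr_{\mathbf x}(c\mid\mathbf e_2)\ge q$.
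- The MINIMAL PARAMETER variant also requires the Euclidean distance between $\mathbf x$ and $\mathbf x'$ to be at most a given rational $s$.
- The MINIMAL CHANGE variant instead imposes the bound $s$ on $D_{CD}=\ln\max_\omega\rho(\omega)-\ln\min_\omega\rho(\omega)$ or on $D_{KL}=\sum_\omega\Pr_{\mathbf x}(\omega)\ln\rho(\omega)$. Here $\rho=\Pr_{\mathbf x}/\Pr_{\mathbf x'}$, and assignments impossible under both settings are ignored.

## 5 Completeness results

We first construct a network for a language $L\in\mathsf{NP^{PP}}$ and an input $w$. By (A), $L$ is accepted by a nondeterministic machine $\mathcal M$ with an oracle $h\in\#\mathsf P$, defined by a predicate $R$. Adding a clock and dummy queries, we may assume that, whatever answers it receives, $\mathcal M$ runs in polynomial time and asks exactly $t$ queries on $w$, where $t$ is a power of two. Choose a power of two $N\ge2$, of polynomial length, such that $R(u,r)$ implies $r<N$ for every query $u$ that $\mathcal M$ has time to write.

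A *transcript* is a binary string consisting of a 1, a sequence of nondeterministic choices, and numbers $a_1,\dots,a_t\in\{0,\dots,N\}$, such that $\mathcal M$ accepts $w$ when it makes these choices and receives these answers. We use fields of fixed width, so that all transcripts have the same polynomial length $\ell$. Replaying $\mathcal M$ shows in polynomial time whether a string is a transcript, and yields its queries $u_1,\dots,u_t$. A transcript is *honest* if $a_i=h(u_i)$ for all $i$. Thus $w\in L$ if and only if an honest transcript exists.

Consider the following test of a string $y\in\{0,1\}^\ell$.

> If $y$ is not a transcript, output 0. Otherwise, pick $i\in\{1,\dots,t\}$ uniformly and toss the following coin twice, independently: draw $r\in\{0,\dots,2N-1\}$ uniformly, and call heads if $R(u_i,r)$ holds or $r\ge N+a_i$. Output 1 if the tosses differ, and 0 if they agree.

Exactly $h(u_i)+N-a_i$ values of $r$ give heads. The probability of heads is therefore $\frac12+d_i$, where $d_i=(h(u_i)-a_i)/(2N)$, and the tosses differ with probability $2(\frac12+d_i)(\frac12-d_i)$. Let $g(y)$ be the probability of output 1. Then $g(y)=0$ if $y$ is not a transcript, and otherwise

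$$g(y)=\frac12-\frac2t\sum_{i=1}^t d_i^{\,2}. \tag{1}$$

Hence $g(y)\le\frac12$, with equality exactly for honest transcripts.

By (B), the test is computed by a circuit whose inputs are $y$ and some fair random bits. Read this circuit as a network $\mathbf B_w$. Its inputs are uniformly distributed binary roots, and each gate is a node with its truth table as its probability table. Let $C$ be the output gate, let $c$ be the value 1, and tune the priors $\Pr(Y_j=1)$ of the roots $Y_1,\dots,Y_\ell$ that hold $y$. Conditioning on these roots gives

$$\Pr\nolimits_{\mathbf x}(c)=\sum_y\Pr\nolimits_{\mathbf x}(y)\,g(y). \tag{2}$$

**Theorem 1.** PARAMETER TUNING RANGE *is* $\mathsf{NP^{PP}}$*-complete, whether the tuned values are real or rational. It remains so if all variables are binary, all nodes have at most two parents, only priors are tuned, there is no evidence, and $q=\frac12$.*

*Proof.* For membership, let $\mathbf x$ be a setting with $\Pr_{\mathbf x}(\mathbf e)>0$. Independently for each row, draw a random corner whose expectation is that row under $\mathbf x$. Let $\lambda_{\mathbf v}$ be the probability of drawing the corner setting $\mathbf v$. As $\Pr(\omega)$ is a product of entries from different rows, independence gives $\Pr_{\mathbf x}(\omega)=\sum_{\mathbf v}\lambda_{\mathbf v}\Pr_{\mathbf v}(\omega)$. It follows that

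$$\Pr\nolimits_{\mathbf x}(c\mid\mathbf e)=\sum_{\mathbf v:\ \Pr_{\mathbf v}(\mathbf e)>0}\frac{\lambda_{\mathbf v}\Pr_{\mathbf v}(\mathbf e)}{\Pr_{\mathbf x}(\mathbf e)}\,\Pr\nolimits_{\mathbf v}(c\mid\mathbf e). \tag{3}$$

The weights are nonnegative and sum to 1. The largest and smallest output probabilities are therefore attained at corner settings, and it suffices to guess two such settings and evaluate them.

To evaluate $\mathbf v$, let $Q$ be the product of the denominators of all table entries under $\mathbf v$. Each $Q\Pr_{\mathbf v}(\omega)$ is an integer computable in polynomial time. So $Q\Pr_{\mathbf v}(\mathbf e)$ is the number of pairs $(\omega,j)$ with $\omega$ consistent with $\mathbf e$ and $1\le j\le Q\Pr_{\mathbf v}(\omega)$. This is a $\#\mathsf P$ count, and so is $Q\Pr_{\mathbf v}(c,\mathbf e)$. Four queries thus verify the guess, and (A) gives membership.

For hardness, map $w$ to $\mathbf B_w$ with $q=\frac12$. If $w\in L$, let $\mathbf x$ consist of the bits of an honest transcript. Let $\mathbf x'$ be the all-zero string, which is not a transcript. By (2), the two output probabilities are $\frac12$ and 0. If $w\notin L$, then $g(y)<\frac12$ for all $y$. By (2), every output probability then lies in $[0,\frac12)$, so any two differ by less than $\frac12$. □

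This completes the proof of the main theorem. The leading bit of a transcript takes the place of the switch variable of [8].

For the six variants, the membership argument of [8] presupposes that settings can be written down in polynomial time, and it uses approximate logarithms. We make these conventions explicit. Under *bounded precision*, an instance includes a number $b$ in unary, tuned values are fractions of $b$-bit integers, and each logarithm is evaluated to $b$ binary places by a fixed polynomial-time algorithm.

**Corollary 2.** PARAMETER TUNING *and* MODE TUNING *are* $\mathsf{NP^{PP}}$*-complete. The six variants are* $\mathsf{NP^{PP}}$*-hard, and they are* $\mathsf{NP^{PP}}$*-complete under bounded precision.*

*Proof.* For PARAMETER TUNING, (3) shows that it suffices to guess one corner setting. The weights in (3) do not depend on $c$, and the distributions with a given mode form a convex set. So if all corner settings with $\Pr_{\mathbf v}(\mathbf e)>0$ give the same mode, then all settings do. Guessing two corner settings therefore suffices for MODE TUNING.

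Under bounded precision, we guess the settings themselves and evaluate them by counting, as above. The squared Euclidean distance is computed directly. One count detects whether $D_{CD}$ or $D_{KL}$ is infinite. For finite $D_{CD}$, guess assignments with the largest and smallest ratio, and confirm by counting that none is more extreme. For finite $D_{KL}$, clear denominators and obtain the sums of the positive and of the negative terms as two counts.

For hardness, put $\delta=1/(2tN^2)\le\frac18$. If $w\notin L$, then (1) gives $g\le\frac12-\delta$ everywhere.

- PARAMETER TUNING: Use $\mathbf B_w$ with $q=\frac12$.
- MODE TUNING: Let the test output 1 outright with probability $\delta$, so that $g$ becomes $\delta+(1-\delta)g$. If $w\notin L$, this is always below $\frac12$. If $w\in L$, it takes both values $\delta$ and $\frac12+\frac\delta2$.
- EVIDENCE variants: In the network for the range or mode problem, leave $Y_1$ untuned. Let $\mathbf e_1$ be $Y_1=1$ and let $\mathbf e_2$ be $Y_1=0$. Every transcript is available under $\mathbf e_1$, and none under $\mathbf e_2$, so the same arguments apply.
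- MINIMAL variants: Use the network for the range problem with $q=\frac12-\frac\delta2$, or the network for the mode problem. If $w\notin L$, there is no solution. If $w\in L$, the two 0/1 settings satisfy the required inequalities with a margin of at least $\delta/2$. Replace their values 0 and 1 by $\eta$ and $1-\eta$, where $\eta=\delta/(8\ell)$. Each output probability moves by at most $\ell\eta=\delta/8$, so the inequalities still hold. The two distributions now have the same support, with $\eta^\ell\le\rho\le\eta^{-\ell}$. All three distances are thus at most $2\ell\ln(1/\eta)+2$, rounding included, and we can take $s=2\ell/\eta$.

All settings used here have polynomial length, so the reductions also apply under bounded precision. □

## 6 Problem variants without a precision bound

Corollary 2 of [8] states membership for the six variants without bounding the length of the tuned values. We do not prove that statement. For real values, it would place the class $\exists\mathbb R$, of problems reducible to the existential theory of the reals, inside $\mathsf{NP^{PP}}$. To our knowledge this inclusion is open: $\exists\mathbb R$ was only recently placed in the counting hierarchy [11, 15], at the fourth level in [11], whereas $\mathsf{NP^{PP}}$ lies within the second.

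We use a result of Abrahamsen, Adamaszek and Miltzow [1]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\alpha=1$, $\alpha+\beta=\gamma$ and $\alpha\beta=1$ has a solution in $[\frac12,2]^n$.

**Theorem 3.** *With real tuned values,* EVIDENCE PARAMETER TUNING RANGE *is $\exists\mathbb R$-hard.*

*Proof.* Take such a system, replace any equation $\alpha\alpha=1$ by $\alpha=1$, rescale the variables to $[0,1]$, and clear denominators. The question becomes whether multilinear integer polynomials $p_1,\dots,p_k$ have a common zero in $[0,1]^n$.

Write $\|p\|$ for the sum of the absolute values of the coefficients of $p$, and put $K=n\sum_j\|p_j\|^2$. On the cube, the partial derivatives of $p_j$ are bounded in absolute value by $\|p_j\|$. Hence $\sum_j(p_j(z)-p_j(z'))^2\le K|z-z'|^2$. For $\mathbf x=(z,z')\in[0,1]^{2n}$, this gives

$$P(\mathbf x):=K|z-z'|^2+\sum_jp_j(z)p_j(z')\ \ge\ \frac12\sum_j\bigl(p_j(z)^2+p_j(z')^2\bigr).$$

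Also $P(z,z)=\sum_jp_j(z)^2$. So a common zero exists if and only if $P(\mathbf x)\le0$ for some $\mathbf x$.

Put $\tau=1+x_1+\dots+x_{2n}$, $F_1=K\tau^2-P$ and $F_2=K\tau$. The squares cancel in $F_1$, so both $F_1$ and $F_2$ are multilinear. Let $A$ be the least power of two exceeding $2n$, $\|F_1\|$ and $\|F_2\|$. Take binary roots $Y_j$ with tuned priors $x_j$, and use (B) to build a network for the following experiment.

1. Draw $S\in\{1,2\}$ and $J\in\{0,\dots,A-1\}$ uniformly.
2. Set $U=1$ if $J=0$, or if $S=1$, $1\le J\le2n$ and $Y_J=1$. Otherwise set $U=0$.
3. If $J=0$, select at most one monomial of $F_S$, each with probability $|\text{coefficient}|/A$. Let $W$ be the sign of its coefficient times the product of the corresponding $Y_j$. If $J\ne0$ or no monomial is selected, set $W=0$.
4. Set $C=c$ with probability $(1+W)/2$.

Given $S=i$, the expectation of $W$ is $F_i(\mathbf x)/A^2$, and $W$ vanishes unless $U=1$. The probability of $U=1$ is $\tau/A$ given $S=1$, and $1/A$ given $S=2$. With $\mathbf e_i=(S=i,\,U=1)$, we obtain

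$$\Pr\nolimits_{\mathbf x}(c\mid\mathbf e_1)-\Pr\nolimits_{\mathbf x}(c\mid\mathbf e_2)=\frac{F_1}{2A\tau}-\frac{F_2}{2A}=-\frac{P(\mathbf x)}{2A\tau}.$$

Taking $q=0$ completes the reduction. □

If the tuned values are rationals of unbounded length, the same reduction encodes the question whether the system has a rational solution in $[\frac12,2]^n$.

## 7 Conclusion

The completeness of PARAMETER TUNING RANGE follows from two elementary observations. Every setting is a mixture of corner settings, which gives short certificates. A claimed count can be turned into a coin that is fair exactly when the claim is true, which lets a network check a run of an oracle machine directly. Neither Torán's theorem, nor an encoding into formulas, nor the completeness of inference is needed. We leave open the exact complexity of the six variants without a precision bound.
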